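\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\sfs}{\mathsf{s}}
\DeclareMathOperator{\LL}{LL}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\title{Posterior Consistency without Stability:\\ A Dimension Dichotomy for Metastable Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the Bayesian inference of a diffusion usually rest on ergodicity, or on some other control of its long time behaviour. For metastable systems, Adams and Mukherjee asked whether inference can converge on one time scale and diverge on a longer one. We answer this question for drifts that are affine in $p$ parameters, and the answer depends on the dimension of the state space. In dimension one, at every parameter and simultaneously at all times, the error of the posterior mean is at most the posterior standard deviation times the square root of an iterated logarithm. The constant is polynomial in $p$, and does not depend on the drift, the noise, the regressors, or any spectral gap. Consequently, the posterior of a scalar diffusion, whether recurrent, transient or explosive, is consistent exactly when the smallest eigenvalue of the observed information diverges, and an integral test decides when this happens. The Lai--Wei condition is not needed. In higher dimensions the opposite holds: every non-explosive diffusion with additive noise, however stable, belongs to a two parameter model whose posterior finds and leaves the truth infinitely often.
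\end{abstract}

\section{Introduction}
A metastable system spends a long time in one regime before it moves to another. Someone who fits a model during the first regime sees the posterior concentrate, and would like to know whether later data can overturn the conclusion. The difficulty is that the later regimes may be very different from the first. They need not be recurrent, and they may carry vastly more information about some parameters than about others.

Adams \& Mukherjee \cite{AM} call apparent convergence over a finite window \emph{metaconsistency}, and conjecture that for metastable systems such convergence is transient. They bound the probability that the posterior has not concentrated at time $t$ by a decaying term plus $\pr[t>\tau]$, where $\tau$ is the exit time from the metastable state. This bound says nothing after the exit. Their bound for a globally ergodic system involves its spectral gap, which is exponentially small in the noise. They also remark that they know of no standard consistency theory when there is no invariant probability measure.

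We determine whether the truth can really be lost in models whose drift is affine in the parameter. This class contains both examples of \cite{AM}, and every expansion of a drift in finitely many basis functions. Our contributions are the following.
\begin{itemize}
\item A universal bound for scalar diffusions (Theorem \ref{thm:main}). Let $m_t$ be the posterior mean under a Gaussian prior, and $s_t$ the posterior standard deviation of $v\cdot\theta$. With probability at least $1-\eta$, for all $t$,
\[
|v\cdot(m_t-\theta_0)|\le s_t\Big[b_0+Cp^7\sqrt{\log\big(e+\log(s_0/s_t)\big)+\log(1/\eta)}\Big].
\]
Here $b_0$ is the standardized error of the prior mean, and $C$ is an absolute constant. Accuracy that has once been reached is therefore kept forever.
\item A necessary and sufficient condition for posterior consistency of a scalar diffusion at a given parameter, in the form of an integral test (Theorem \ref{thm:test}).
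\item A converse (Theorem \ref{thm:converse}). In dimension $d\ge2$, \emph{every} non-explosive diffusion with additive noise is the ground truth of a model in which the information diverges and the truth is lost almost surely.
\end{itemize}

Section \ref{sec:setup} fixes notation and Section \ref{sec:lit} reviews earlier work. Sections \ref{sec:LR} \& \ref{sec:max} prove two inequalities for linear Brownian motion, which are the core of the paper. Section \ref{sec:scalar} applies them to scalar diffusions, and Section \ref{sec:high} treats higher dimensions. Appendix \ref{sec:app} states the classical facts on local time that we use.

\subsection{Setup and notation}
\label{sec:setup}
Let $E$ be an open interval if $d=1$, and $E=\R^d$ if $d\ge2$. For $\theta\in\R^p$, let $\pr_\theta$ be the law of the weak solution of
\begin{equation}
\label{eq:SDE}
dX_t=\big(V(X_t)+F(X_t)(\theta-\theta_0)\big)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,
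\end{equation}
up to its lifetime $\zeta\le\infty$ in $E$. The ground truth is $\theta_0$ and the true drift is $V$. The columns of the $d\times p$ matrix $F$ are the regressors, and $\sigma>0$ is scalar. We assume only that $V,F,\sigma$ and $1/\sigma$ are Borel and locally bounded, and that $\sigma$ is constant when $d\ge2$.

Under $\pr_{\theta_0}$, the likelihood at a time $t<\zeta$ is
\[
\mathcal L_t(\theta)=\exp\Big((\theta-\theta_0)\cdot S_t-\tfrac12|\theta-\theta_0|_{I_t}^2\Big),\quad
S_t=\int_0^t\frac{F^\top}{\sigma}(X_s)\,dW_s,\quad I_t=\int_0^t\frac{F^\top F}{\sigma^2}(X_s)\,ds,
\]
where $|u|_A^2=u^\top Au$. We call $S_t$ the \emph{score} and $I_t$ the \emph{observed information}. The posterior is $\pi_t(d\theta)\propto\mathcal L_t(\theta)\pi_0(d\theta)$. If $\pi_0=\mathcal N(m_0,A_0^{-1})$, then $\pi_t=\mathcal N(m_t,A_t^{-1})$ with
\begin{equation}
\label{eq:post}
A_t=A_0+I_t,\qquad m_t-\theta_0=A_t^{-1}\big(S_t+A_0(m_0-\theta_0)\big).
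\end{equation}
In this case we write
\[
s_t(v)=|v|_{A_t^{-1}},\qquad \rho_t=\lmin(A_t)^{-1/2},\qquad b_0=|m_0-\theta_0|_{A_0}.
\]
Thus $s_t(v)$ is the posterior standard deviation of $v\cdot\theta$, and $\rho_t$ is its maximum over unit vectors. Both are observable and nonincreasing in $t$.

\begin{Def}
The posterior \emph{loses the truth} on a path if $\pi_t\to\delta_{\theta_0}$ weakly along some sequence of times increasing to $\zeta$, but not as $t\uparrow\zeta$.
\end{Def}

The letters $c,C$ denote positive absolute constants which may change from line to line. We set $\LL(x)=\log(e+\log x)$ for $x\ge1$, and write $B_\epsilon(\theta_0)$ for a Euclidean ball. The sub-Gaussian norm is $\|Z\|_\psi=\inf\{K>0:\E e^{Z^2/K^2}\le2\}$. By Jensen's inequality, for $D\ge2$,
\begin{equation}
\label{eq:psi}
\E e^{Z^2/K^2}\le D\quad\Longrightarrow\quad\|Z\|_\psi^2\le K^2\log_2D.
\end{equation}

\subsection{Literature and context}
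\label{sec:lit}
The theory for ergodic scalar diffusions is presented by Kutoyants \cite{K}. Null recurrent and transient models have mostly been studied one family at a time, as in \cite{HZ,LP}. General contraction theorems for semimartingale models, under entropy and prior mass conditions, are given in \cite{MVZ}. The closest predecessor of our positive results is Mishura \cite{M}, who proved that the maximum likelihood estimator of a \emph{single} multiplicative drift parameter of a scalar diffusion is always strongly consistent. When $p=1$ the error is a scalar martingale divided by its bracket, so the strong law for martingales applies once the information diverges. For scalar nonlinear autoregressions that do not diverge, see Liu \& Li \cite{LL}.

For $p\ge2$ there is no such general strong law. The condition $\lmin(I_t)\to\infty$ suffices for deterministic designs \cite{LRW}. For adapted designs, Lai \& Wei \cite{LW} require in addition that $\log\lambda_{\max}(I_t)=o(\lmin(I_t))$, and show by an example that $o$ cannot be replaced by $O$. The finite time counterpart is the method of mixtures bound of de la Pe\~na, Klass \& Lai \cite{PKL}: with probability at least $1-\eta$,
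\begin{equation}
\label{eq:logdet}
|S_t|^2_{A_t^{-1}}\le\log(\det A_t/\det A_0)+2\log(1/\eta)\qquad\text{for all }t.
\end{equation}
The recent iterated logarithm bounds of Whitehouse, Wu \& Ramdas \cite{WWR} and Janz \cite{J} retain a term at least of the order of the logarithm of the condition number. Chen, Qian, Rakhlin \& Zhivotovskiy \cite{CQRZ} show that general vector martingales admit no nontrivial scale-invariant bound when $p\ge2$. We show that these obstructions vanish for the score of a scalar diffusion. In particular, the logarithm in \eqref{eq:logdet} becomes an iterated logarithm.

Bayesian arguments going back to Doob \cite{D} and Sternby \cite{S} give consistency under $\lmin(I_t)\to\infty$ for Lebesgue almost every parameter. They say nothing about a given $\theta_0$, and the exceptional set can be nonempty \cite{NR}. Least squares is also known to be inconsistent for certain explosive vector autoregressions \cite{PM,SR}. As in these examples, our converse works by making the least informed direction depend on the noise. Its new feature is that the true dynamics are prescribed arbitrarily.

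Our proofs use the method of mixtures, with uniform laws on ellipsoids as in Ziemann \cite{Z}, together with the Ray--Knight theorems and chaining.

\section{The likelihood ratio at inverse local times}
\label{sec:LR}
\subsection{Statement of main result}
A change of scale and time turns a scalar diffusion into Brownian motion without changing its score or information. In this section and the next, we therefore let $Y$ be a linear Brownian motion started at $0$. It has occupation densities $L_t^y$, hitting times $T_y$, and inverse local times $\tau_\ell^y=\inf\{t:L^y_t>\ell\}$. Let $f:\R\to\R^p$ be bounded and Borel with compact support, let $A_0>0$, and put
\[
S_t=\int_0^tf(Y_s)\,dY_s,\qquad I_t=\int_\R ff^\top(y)\,L_t^y\,dy,\qquad A_t=A_0+I_t.
\]
The likelihood ratio statistic is
\[
\Lambda_t=\sup_{u\in\R^p}\big(2u\cdot S_t-|u|^2_{I_t}\big).
\]
It is subadditive as a function of the pair $(S_t,I_t)$. In particular,
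\begin{equation}
\label{eq:subadd}
|\mu+S_t|^2_{A_t^{-1}}\le|\mu|^2_{A_0^{-1}}+\Lambda_t\qquad\text{for }\mu\in\R^p.
\end{equation}
For $a,b\ge0$, let $w_{a,b}(y)$ equal $(a+y)_+$ for $y<0$ and $(b-y)_+$ for $y\ge0$, and define
\[
J^-(a)=\int_{-a}^0ff^\top(y)\,(a+y)\,dy,\qquad J^+(b)=\int_0^bff^\top(y)\,(b-y)\,dy.
\]

\begin{prop}
\label{prop:LR}
There is an absolute constant $c>0$ such that the following hold with $\kappa=c/p^2$.
\begin{enumerate}[(i)]
\item If $\tau=T_y$ or $\tau=\tau^y_\ell$ for some $y\in\R$ and $\ell>0$, then $\E e^{2\kappa\Lambda_\tau}\le2$.
\item If $T=T_{-a}\wedge T_b$ with $a,b>0$, and $g$ is Borel, then
\[
\E\int_0^Te^{\kappa\Lambda_t}g(Y_t)^2\,dt\le6\int g^2\,w_{a,b}\,dy.
\]
\end{enumerate}
\end{prop}

The bounds do not depend on $f$. They would follow from a standard mixture argument if $I_\tau$ were comparable to a deterministic matrix. It need not be, because the range of the path is random and $f$ may grow arbitrarily fast. We let the mixing law depend on the maximum of the path, and show that this costs little.

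\subsection{Proof of Proposition \ref{prop:LR}}
We need four lemmas.

\begin{lemma}
\label{lem:compare}
Let $Q\ge0$ be a matrix and $w\ge0$ a bounded Borel function. Let $\xi\ge0$ be a measurable random field such that $\E\xi(y)\le D$ and $\E\xi(y)^{-1/2}\le D$ wherever $w(y)>0$, with $D\ge1$. Put $J=Q+\int ff^\top w\,dy$ and $A=Q+\int ff^\top\xi w\,dy$. Then, for $N\ge1$,
\[
\pr\big[N^{-1}J\le A\le NJ\big]\ge1-2pDN^{-1/2}.
\]
\end{lemma}
\begin{proof}
Since $A$ vanishes on the kernel of $J$, we may assume that $J$ is the identity. Let $\varphi(x)=x$ or $\varphi(x)=x^{-1/2}$. For every unit vector $u$, Jensen's inequality gives
\[
\varphi(|u|_A^2)\le|u|_Q^2+\int(u\cdot f)^2\varphi(\xi)\,w\,dy\le\tr Q+\int|f|^2\varphi(\xi)\,w\,dy.
\]
The right side does not depend on $u$, and has mean at most $pD$. Apply Markov's inequality.
\end{proof}

When $\xi(y)$ is exponential with mean $2$, as in \ref{A1}, one may take $D=2$.

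\begin{lemma}
\label{lem:volume}
Suppose that $J>0$, $N^{-1}J\le A\le NJ$, and $|S|^2_{A^{-1}}\ge x\ge1$. Let $\gamma_J$ be the uniform probability on $\{|u|_J^2\le4Nx\}$. Then
\[
\gamma_J\Big\{u:\ |u|_A\le2\sqrt x,\ \ u\cdot S-\tfrac12|u|_A^2\ge\tfrac{x-1}2\Big\}\ge\tfrac12(2N\sqrt x)^{-p}.
\]
\end{lemma}
\begin{proof}
The vector $u_*=\sqrt x\,A^{-1}S/|S|_{A^{-1}}$ satisfies $|u_*|_A^2=x$ and $u_*\cdot S\ge x$. The set therefore contains $u_*+z$ whenever $|z|_J\le N^{-1/2}$ and $z\cdot(S-Au_*)\ge0$. It also lies in the support of $\gamma_J$. Compare volumes.
\end{proof}

The next lemma is deterministic. It says that for most positions $m$ of the maximum, all the functions $u\cdot f$ live on the same $p$ short ranges of scales of the distance to $m$.

\begin{lemma}
\label{lem:edge}
Let $J(m)=A_0+J^+(m)$ and $n\ge3$. For all $m\in(0,n]$ outside a Borel set of measure at most $p/n$, there are $r_1,\dots,r_p>0$ such that, with $\mathcal W=\bigcup_i\{y:r_i\le m-y\le n^{10}r_i\}$,
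\[
\int_{[0,m]\setminus\mathcal W}|u\cdot f|\,dy\le3\sqrt p\,n^{-2}|u|_{J(m)}\qquad\text{for all }u\in\R^p.
\]
\end{lemma}
\begin{proof}
We have $J'(m)=\int_0^mff^\top dy$. Let $\bar J(m)=\int_0^mJ=mA_0+\frac12\int_0^mff^\top(y)(m-y)^2dy$. Then
\[
\frac d{dm}\tr(J^{-1}\bar J)=p-\Xi(m),\qquad\Xi\coloneqq\tr(J^{-1}J'J^{-1}\bar J)\ge0.
\]
The function $\tr(J^{-1}\bar J)$ is nonnegative and vanishes at $0$, so $\int_0^n\Xi\le pn$. Hence $\Xi(m)\le n^2$ outside a set of measure at most $p/n$.

Fix such an $m$. Take a basis $u_1,\dots,u_p$ which is orthonormal for $J(m)$ and orthogonal for $J'(m)$. Put $f_i=u_i\cdot f$ and $\alpha_i=\int_0^mf_i^2$. Then $\Xi(m)=\sum_i\alpha_i|u_i|^2_{\bar J(m)}$. If $\alpha_i=0$, set $r_i=1$. Otherwise set $r_i=n^{-4}/\alpha_i$, and note that $\int_0^mf_i(y)^2(m-y)^2dy\le2n^2/\alpha_i$. The Cauchy--Schwarz inequality, used as in the usual proof of Carlson's inequality, gives
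\[
\int_{0\le m-y<r_i,\ y\ge0}|f_i|\le n^{-2},\qquad
\int_{m-y>n^{10}r_i,\ y\ge0}|f_i|\le\Big(\frac{2n^2}{\alpha_i}\Big)^{1/2}\Big(\frac{\alpha_i}{n^6}\Big)^{1/2}=\sqrt2\,n^{-2}.
\]
Expanding $u$ in the basis finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:oneside}
Suppose that either (a) $f$ vanishes outside $[0,b]$ and $\tau=T_b$, or (b) $f$ vanishes on $(-\infty,0)$ and $\tau=\tau^0_\ell$. Then $\|\Lambda_\tau^{1/2}\|_\psi\le Cp$.
\end{lemma}
\begin{proof}
Let $x\ge C_0p^2$, and put $n=\exp(2^{-16}x/p)$ and $N=n^4$. If the absolute constant $C_0$ is large enough, then $n\ge3$ and
\begin{equation}
\label{eq:vol}
\tfrac12(2N\sqrt x)^{-p}e^{(x-1)/2}\ge e^{x/3}.
\end{equation}
We drop the subscript $\tau$, and prove that for every $A_0>0$,
\begin{equation}
\label{eq:tail}
\pr\big[|S|^2_{A^{-1}}\ge x\big]\le Cp/n.
\end{equation}
As $A_0\downarrow0$ we have $|S|^2_{A^{-1}}\uparrow\Lambda$, so the lemma follows by integrating \eqref{eq:tail}. Write $\mathcal E(u)=\exp(u\cdot S-\frac12|u|_I^2)$, which has mean at most $1$.

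In case (a), let $J=J(b)$. By \ref{A1} and Lemma \ref{lem:compare}, $N^{-1}J\le A\le NJ$ outside an event of probability $4p/n^2$. If also $|S|^2_{A^{-1}}\ge x$, then $\int\mathcal E\,d\gamma_J\ge e^{x/3}$ by Lemma \ref{lem:volume} and \eqref{eq:vol}. Markov's inequality gives \eqref{eq:tail}.

In case (b) we may take $\ell=1$, by scaling. Let $M$ be the maximum of $Y$ on $[0,\tau]$.

\emph{Step 1.} We show that, outside an event of probability $Cp/n$,
\begin{equation}
\label{eq:good}
\frac1n\le M\le n,\qquad\frac{J(M)}N\le A\le NJ(M),\qquad\int_{M/2}^M|u\cdot f|\le8\sqrt{p\log n}\,|u|_A\ \text{ for all }u.
\end{equation}
By \ref{A2}, $M$ has the bounded density $(2m^2)^{-1}e^{-1/(2m)}$. So, outside an event of probability $Cp/n$, it lies in $[1/n,n]$ and avoids the exceptional set of Lemma \ref{lem:edge}. Condition on $M=m$ for such an $m$. By \ref{A2} we may write $L^{m-r}=|\beta_r|^2$, where $\beta$ is a Brownian bridge in $\R^4$ of length $m$ from $0$ to a unit vector.

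The vector $\beta_r$ is Gaussian, with mean of norm $r/m$ and covariance $r(m-r)/m$ times the identity. Therefore $\E|\beta_r|^2/r\le n+4$. Since $|\cdot|^{-1}$ is superharmonic and radially decreasing on $\R^4$,
\[
\sqrt r\,\E|\beta_r|^{-1}\le\min\Big\{\frac m{\sqrt r},\sqrt{\frac m{m-r}}\Big\}\le\sqrt{2n}.
\]
By Lemma \ref{lem:compare} with $D=3n$, the second condition in \eqref{eq:good} fails with conditional probability at most $6p/n$.

Next let $0<r<r'\le n^{10}r$ and $H=\int_r^{r'}|\beta_s|^{-2}ds$. Suppose first that $\beta$ is a Brownian motion in $\R^4$ started at $0$. Then $|\beta_t|^{-1}\exp(\frac12\int_r^t|\beta_s|^{-2}ds)$, $t\ge r$, is a positive local martingale. By Cauchy--Schwarz,
\[
\E e^{H/4}\le\big(\E|\beta_r|^{-1}\,\E|\beta_{r'}|\big)^{1/2}\le\sqrt2\,n^{10/4},\qquad\text{so}\qquad\pr[H>18\log n]\le\sqrt2\,n^{-2}.
\]
On $[0,m/2]$, the law of the bridge has density at most $4e^{1/(2m)}$ with respect to Wiener measure. Hence, with $\mathcal W$ as in Lemma \ref{lem:edge}, the bound
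\[
\int_{\mathcal W\cap[m/2,m]}\frac{dy}{L^y}\le18p\log n
\]
fails with conditional probability at most $6pn^{-2}e^{1/(2m)}$. Integrated against the density of $M$ over $m\ge1/n$, this is at most $3p/n$. When the bound holds, Cauchy--Schwarz on $\mathcal W$ and Lemma \ref{lem:edge} off $\mathcal W$ give
\[
\int_{m/2}^m|u\cdot f|\le\sqrt{18p\log n}\,|u|_A+3\sqrt p\,n^{-2}|u|_{J(m)}.
\]
The second condition in \eqref{eq:good} gives $|u|_{J(m)}\le n^2|u|_A$, and the third follows.

\emph{Step 2.} Let $\mathcal U_m=\{u:\int_{m/2}^m|u\cdot f|\le x/16\}$, and consider the mixture
\[
\mathcal M=1_{\{1/n\le M\le n\}}\int_{\mathcal U_M}\mathcal E(u)\,\gamma_{J(M)}(du).
\]
We have $\sqrt{p\log n}=\sqrt x/256$. So on \eqref{eq:good}, the set $\mathcal U_M$ contains every $u$ with $|u|_A\le2\sqrt x$. If moreover $|S|^2_{A^{-1}}\ge x$, then $\mathcal M\ge e^{x/3}$ by Lemma \ref{lem:volume} and \eqref{eq:vol}.

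On the other hand, let $\sfs_u(m)=\int_0^m\exp(-2\int_0^yu\cdot f)\,dy$. By \ref{A4}, the measure $\E[\mathcal E(u);M\in dm]$ has density
\[
\frac{\sfs_u'(m)}{2\sfs_u(m)^2}e^{-1/(2\sfs_u(m))}\le\frac{\sfs_u'(m)}{\sfs_u(m)}\le\frac2m\exp\Big(2\int_{m/2}^m|u\cdot f|\Big).
\]
Each $\gamma_{J(m)}$ has a Lebesgue density, so Fubini's theorem gives
\[
\E\mathcal M\le\int_{1/n}^n\frac2m\,e^{x/8}\,dm=4e^{x/8}\log n.
\]
Thus $\pr[\mathcal M\ge e^{x/3}]\le C/n$, which proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LR}]
(i) By symmetry let $y\ge0$. Split $(S_\tau,I_\tau)$ into at most four parts: the contributions from above and below $0$ before $T_y$, and from above and below $y$ after $T_y$. The first part is covered by Lemma \ref{lem:oneside}(a). The second consists of the negative excursions up to the local time $L^0_{T_y}$. This local time is determined by the positive excursions, so by \ref{A3} we may condition on it and apply Lemma \ref{lem:oneside}(b) to $-Y$. The last two parts are covered by Lemma \ref{lem:oneside}(b) and the strong Markov property. Subadditivity gives $\|\Lambda_\tau^{1/2}\|_\psi\le Cp$.

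(ii) For $y\in(-a,b)$, \ref{A1} gives $\pr[L^y_T>\ell]\le\exp(-\ell/(2w_{a,b}(y)))$. By (i) and Cauchy--Schwarz,
\[
\E\int_0^Te^{\kappa\Lambda_t}dL^y_t=\int_0^\infty\E\big[e^{\kappa\Lambda_{\tau^y_\ell}};L_T^y>\ell\big]\,d\ell\le4\sqrt2\,w_{a,b}(y).
\]
Multiply by $g(y)^2$, integrate in $y$, and use the occupation formula.
\end{proof}

\section{A maximal inequality for the efficient score}
\label{sec:max}
\subsection{Statement of main result}
For $v\ne0$, define the \emph{efficient information} and the \emph{efficient score} for $v\cdot\theta$ by
\[
j_t=\frac1{v^\top A_t^{-1}v}=\min_{v\cdot u=1}|u|^2_{A_t},\qquad\Delta_t=j_t\,v^\top A_t^{-1}S_t.
\]
The process $j_t$ is continuous and nondecreasing. For $p\ge2$ the process $\Delta_t$ is in general not a local martingale. It nevertheless satisfies the maximal inequality that a martingale with bracket $j_t$ would satisfy.

\begin{thm}
\label{thm:max}
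For all $f$, $A_0$, $v$ and $\lambda>0$,
\[
\big\|\sup\{|\Delta_t|:\ t\ge0,\ j_t\le\lambda\}\big\|_\psi\le Cp^7\sqrt\lambda,
\]
where $\sup\varnothing=0$.
\end{thm}

The proof is by induction on $p$, through the following identities. Let $z_t$ maximize $2z\cdot S_t-|z|^2_{A_t}$ over $z\in v^\perp$. It is the analogue of $A_t^{-1}S_t$ in a model with $p-1$ parameters. The vector $S_t-A_tz_t$ is a multiple of $v$, and applying $v^\top A_t^{-1}$ shows that it equals $\Delta_tv$. Hence, for every $u$ with $v\cdot u=1$,
\begin{equation}
\label{eq:id}
\Delta_t=u\cdot S_t-u^\top A_tz_t,\qquad|S_t|^2_{A_t^{-1}}=|z_t|^2_{A_t}+\Delta_t^2/j_t.
\end{equation}
We shall find a \emph{deterministic} $u$ which collects little information while $j_t$ increases. This is possible because the range of a scalar path has only two ends.

\subsection{Proof of Theorem \ref{thm:max}}
Let $K_p\in[0,\infty]$ be the best constant in place of $Cp^7$, and let $K_0=0$. Rescaling $v$, we may take $\lambda=1$. We may also assume that $\int ff^\top dy>0$. Indeed, this can be arranged by changing $f$ outside $[-R,R]$, which has no effect before $T_{-R}\wedge T_R$, and then we let $R\to\infty$.

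If $j_0=1$, splitting time according to $2^{k-1}\le j_t<2^k$ gives
\[
\Big\|\sup_t|v^\top A_t^{-1}S_t|\Big\|_\psi\le\sum_{k\ge1}2^{1-k/2}K_p\le5K_p.
\]
Taking for $v$ the columns of $A_0^{1/2}$ and summing, we obtain
\begin{equation}
\label{eq:Q}
\Big\|\sup_{t\ge0}|A_t^{-1}S_t|_{A_0}\Big\|_\psi\le5pK_p.
\end{equation}
Put $Q=A_0-j_0vv^\top$. Then $Q\ge0$ by Cauchy--Schwarz, $Qz=A_0z$ for $z\in v^\perp$, and
\[
j_t-j_0=\min_{v\cdot u=1}|u|^2_{Q+I_t}.
\]

\begin{lemma}
\label{lem:direction}
For every $\delta>0$ there are $a,b>0$ and a vector $u$ with $v\cdot u=1$ such that, with $T=T_{-a}\wedge T_b$ and an absolute constant $C_1$,
\[
|u|_Q^2+\int(u\cdot f)^2w_{a,b}\,dy\le C_1p^6\delta,\qquad\pr[j_T\ge j_0+\delta]\ge\frac1{72p}.
\]
\end{lemma}
\begin{proof}
Let $N=(288p^2)^2$ and $\phi(a,b)=\min_{v\cdot u=1}|u|^2_{Q+J^-(a)+J^+(b)}$. This function is continuous and nondecreasing in each variable. It vanishes at $(0,0)$ and tends to infinity as $a,b\to\infty$. For $i=0,\dots,p$, let $(a_i,b_i)$ be the first point on the ray $b=2^{i/p}a$ at which $\phi=N\delta$, and let $u_i$ be the minimizer there. Monotonicity of $\phi$ gives $a_{i+1}\le a_i$ and $b_{i+1}\ge b_i$.

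The $p+1$ vectors $u_i$ satisfy a relation $\sum c_iu_i=0$ with $\sum|c_i|=1$. Taking the inner product with $v$ gives $\sum c_i=0$. Therefore some partial sum $d_k=\sum_{i\le k}c_i$, with $k<p$, has $|d_k|\ge1/(2p)$. Define
\[
u=\frac1{d_k}\sum_{i\le k}c_iu_i=-\frac1{d_k}\sum_{i>k}c_iu_i,\qquad a=a_k,\qquad b=b_{k+1}.
\]
Then $v\cdot u=1$. Since $a_i\ge a$ for $i\le k$, the first expression gives $|u|^2_{Q+J^-(a)}\le4p^2N\delta$. Since $b_i\ge b$ for $i>k$, the second gives $|u|^2_{J^+(b)}\le4p^2N\delta$. This proves the first claim.

We have $a_{k+1}\le a_k\le b_k\le b_{k+1}\le2a_{k+1}$. The ratios $a_k/a_{k+1}$ and $b_{k+1}/b_k$ have product $2^{1/p}$, so one of them is at least $1+1/(3p)$. If it is the first, put $i=k+1$. The probability that $Y$ hits $-a_{k+1}$ before $b$, and then $b$ before $-a$, is
\[
\frac b{a_{k+1}+b}\cdot\frac{a-a_{k+1}}{a+b}\ge\frac13\cdot\frac1{12p}.
\]
If it is the second, put $i=k$. The same lower bound holds for hitting $b_k$ before $-a$, and then $-a$ before $b$. In both cases $\pr[T_{-a_i}\vee T_{b_i}\le T]\ge1/(36p)$. On this event
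\[
Q+I_T\ge Q+\int_{-a_i}^0ff^\top L^y_{T_{-a_i}}\,dy+\int_0^{b_i}ff^\top L^y_{T_{b_i}}\,dy.
\]
By \ref{A1} and Lemma \ref{lem:compare}, the right side is at least $N^{-1}(Q+J^-(a_i)+J^+(b_i))$, outside an event of probability $4pN^{-1/2}=1/(72p)$. When both bounds hold, $j_T-j_0\ge\phi(a_i,b_i)/N=\delta$.
\end{proof}

\begin{lemma}
\label{lem:step}
For every $\delta>0$ there is a finite stopping time $\tau$ such that
\[
\pr[j_\tau\ge j_0+\delta]\ge\frac1{144p},\qquad\E e^{\kappa\Lambda_\tau}\le9,\qquad\Big\|\sup_{t\le\tau}|\Delta_t|\Big\|^2_\psi\le Cp^9\delta\,(1+K_{p-1}^2).
\]
\end{lemma}
\begin{proof}
Take $u$ and $T$ from Lemma \ref{lem:direction}. Let $G_t=|u|^2_{I_t}$ and $\Gamma=864C_1p^7\delta$. Proposition \ref{prop:LR}(ii) gives
\begin{equation}
\label{eq:G}
\E G_T\le\E\int_0^Te^{\kappa\Lambda_t}\,dG_t\le\frac\Gamma{144p}.
\end{equation}
Let $\tau(r)=T\wedge\inf\{t:G_t>r\}$ and $h(r)=\E e^{\kappa\Lambda_{\tau(r)}}$. We have $\tau(r)=T$ for $r\ge G_T$. Since $T$ equals $T_{-a}$ or $T_b$, Proposition \ref{prop:LR}(i) gives $\E e^{\kappa\Lambda_T}\le4$. Changing variables in \eqref{eq:G}, we find that
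\begin{equation}
\label{eq:h}
\int_0^{2\Gamma}h(r)\,dr\le9\Gamma.
\end{equation}
Choose $r_*\in[\Gamma,2\Gamma]$ with $h(r_*)\le9$, and set $\tau=\tau(r_*)$. Then $\pr[\tau\ne T]\le\pr[G_T>\Gamma]\le1/(144p)$, and the first two claims follow.

For the third claim we use \eqref{eq:id}. Up to time $\tau$ the martingale $u\cdot S_t$ has bracket at most $2\Gamma$, so $\|\sup_{t\le\tau}|u\cdot S_t|\|_\psi\le C\sqrt\Gamma$. We bound $u^\top A_tz_t$ by chaining in the clock $G$.

Let $\mathcal T_0=\{0\}$. For $k\ge1$, cut $[0,2\Gamma]$ into intervals of length $2^{-k}\Gamma$. By \eqref{eq:h}, we can choose in each a deterministic point $r$ with $h(r)\le9\cdot2^k$. Let $\mathcal T_k$ consist of $\mathcal T_{k-1}$ and the corresponding stopping times $\tau(r)$, so that $|\mathcal T_k|\le2^{k+2}$. For a stopping time $R$, put $\xi_R=\sup_{t\ge R}|z_t|_{A_R}$.

For $t\ge R$, split $z_t$ linearly into the parts coming from $S_R$ and from $S_t-S_R$. The first part has $A_t$-norm at most $|S_R|_{A_t^{-1}}\le\Lambda_R^{1/2}$, and its $A_R$-norm is no larger. To the second part we apply the strong Markov property at $R$, and \eqref{eq:Q} in the space $v^\perp$. This gives $\xi_R\le\Lambda_R^{1/2}+Z_R$ with $\|Z_R\|_\psi\le5pK_{p-1}$. Summing exponential moments over $\mathcal T_k$ and using \eqref{eq:psi},
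\begin{equation}
\label{eq:xi}
\Big\|\max_{R\in\mathcal T_k}\xi_R\Big\|_\psi\le Cp\,(1+K_{p-1})\sqrt{k+1}.
\end{equation}

Given $t\le\tau$, let $t_k$ be the largest element of $\mathcal T_k$ not exceeding $t$. The $t_k$ are nondecreasing, $t_0=0$, and $G_t-G_{t_k}\le2^{1-k}\Gamma$. For $s\le s'$, Cauchy--Schwarz gives
\[
|u^\top(A_{s'}-A_s)z_t|\le(G_{s'}-G_s)^{1/2}\,|z_t|_{A_{s'}}.
\]
In particular $u^\top(A_t-A_{t_k})z_t\to0$ as $k\to\infty$. Also $|u^\top A_0z_t|=|u^\top Qz_t|\le\sqrt\Gamma\,|z_t|_{A_0}$. Telescoping along the $t_k$ yields
\[
\sup_{t\le\tau}|u^\top A_tz_t|\le\sum_{k\ge0}(2^{2-k}\Gamma)^{1/2}\max_{R\in\mathcal T_k}\xi_R.
\]
By \eqref{eq:xi}, the right side has $\psi$-norm at most $Cp\sqrt\Gamma\,(1+K_{p-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Suppose that $K_{p-1}<\infty$. Let $\delta\in(0,1]$ and $\beta=\delta/(576p)$, and define $\varepsilon$ by
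\[
\varepsilon^{-1}=C\big(p^3/\delta+p^9\delta(1+K_{p-1}^2)\big).
\]
Here $C$ is taken so large that $\varepsilon\le\kappa\beta/16$, and that the variable $Z_1=\sup_{t\le\tau}|\Delta_t|$ of Lemma \ref{lem:step} satisfies $\E e^{2\varepsilon Z_1^2}\le2$. That lemma gives $\E e^{-(j_\tau-j_0)}\le1-2\beta$. By convexity, it also gives $\E[e^{2\varepsilon\Lambda_\tau}-1]\le16\varepsilon/\kappa\le\beta$. Since $xy\le(x-1)+y$ when $y\le1\le x$,
\begin{equation}
\label{eq:contract}
\E\,e^{2\varepsilon\Lambda_\tau-(j_\tau-j_0)}\le1-\beta.
\end{equation}

In order to restart at $\tau$, we allow an initial score $\mu\in\R^p$. Let
\[
Z(\mu)=\sup\big\{|j_t\,v^\top A_t^{-1}(\mu+S_t)|:\ j_t\le1\big\}.
\]
Fix a truncation level $D<\infty$, and define
\[
\Phi=\sup\ \exp\big(j_0-2\varepsilon|\mu|^2_{A_0^{-1}}\big)\,\E\big[e^{\varepsilon Z(\mu)^2}\wedge D\big].
\]
The supremum is over all $(f,A_0,v,\mu)$ with $\int ff^\top dy>0$ and $j_0\le1$, and it is at most $eD$.

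The times $t\le\tau$ contribute at most $|\mu|_{A_0^{-1}}+Z_1$ to $Z(\mu)$. The times $t\ge\tau$ contribute only if $j_\tau\le1$. In that case, given the path up to $\tau$, their contribution is a variable of the same form with data $(f(Y_\tau+\cdot),A_\tau,v,\mu+S_\tau)$. Hence, by \eqref{eq:subadd},
\[
\E\big[e^{\varepsilon Z(\mu)^2}\wedge D\big]\le\exp\big(2\varepsilon|\mu|^2_{A_0^{-1}}\big)\Big(\E e^{2\varepsilon Z_1^2}+\Phi\,\E e^{2\varepsilon\Lambda_\tau-j_\tau}\Big).
\]
With \eqref{eq:contract} this gives $\Phi\le2e+(1-\beta)\Phi$, so $\Phi\le2e/\beta$. Take $\mu=0$, let $D\to\infty$, and apply \eqref{eq:psi}. We obtain
\[
K_p^2\le C\log(2p/\delta)\big(p^3/\delta+p^9\delta(1+K_{p-1}^2)\big).
\]
For $\delta=cp^{-10}$ with $c$ small enough, this implies $K_p^2\le Cp^{14}+\frac12K_{p-1}^2$. By induction, $K_p^2\le2Cp^{14}$.
\end{proof}

\section{Application to scalar diffusions}
\label{sec:scalar}
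\subsection{Statement of main results}
We return to \eqref{eq:SDE} with $d=1$. No recurrence, growth or non-explosion condition is imposed.

\begin{thm}
\label{thm:main}
Let $d=1$, let the prior be Gaussian, and fix $v\ne0$ and $\eta\in(0,1)$. Each of the following holds with $\pr_{\theta_0}$-probability at least $1-\eta$, simultaneously for all $t<\zeta$.
\begin{enumerate}[(i)]
\item $|v\cdot(m_t-\theta_0)|\le s_t(v)\Big[b_0+Cp^7\big(\LL(s_0(v)/s_t(v))+\log(1/\eta)\big)^{1/2}\Big]$.
\item $|m_t-\theta_0|_{A_t}\le b_0+Cp^8\big(\LL(\det A_t/\det A_0)+\log(1/\eta)\big)^{1/2}$.
\item $\pi_t\big(B_{\epsilon(\rho_t)}(\theta_0)\big)\ge1-\eta$, where $\epsilon(r)=Cp^8\,r\big(b_0^2+\LL(\rho_0/r)+\log(1/\eta)\big)^{1/2}$.
\end{enumerate}
\end{thm}

\begin{rmk}
The function $\epsilon$ is increasing on $(0,\rho_0]$, so the radius in (iii) never grows with time. For any random time $\tau$ and any $r\le\rho_0$, it follows that
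\begin{equation}
\label{eq:forever}
\pr_{\theta_0}\big[\pi_t(B_{\epsilon(r)}(\theta_0))<1-\eta\text{ for some }t\in[\tau,\zeta)\big]\le\eta+\pr_{\theta_0}[\tau<\zeta,\ \rho_\tau>r].
\end{equation}
In contrast with the bounds of \cite{AM}, neither a spectral gap nor the probability of leaving a metastable state appears. The dynamics matter only through the information they supply. The iterated logarithm cannot be removed, as the case $p=1$, $V=0$, $F=\sigma=1$ shows.
\end{rmk}

Let $\sfs(x)=\int_{x_0}^x\exp(-2\int_{x_0}^zV/\sigma^2)\,dz$ be the scale function of the true process. If $\sfs(E)=\R$, then $X$ is recurrent. Otherwise $X_t$ converges almost surely, as $t\uparrow\zeta$, to an endpoint of $E$ at which $\sfs$ is finite \cite[Section 5.5]{KS}.

\begin{thm}
\label{thm:test}
Let $d=1$, and let the prior have a bounded density which is bounded away from zero near $\theta_0$. Then, $\pr_{\theta_0}$-almost surely, the posterior does not lose the truth, and the following are equivalent.
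\begin{enumerate}[(a)]
\item $\pi_t\to\delta_{\theta_0}$ weakly as $t\uparrow\zeta$.
\item $\lmin(I_t)\to\infty$ as $t\uparrow\zeta$.
\item Either $X$ is recurrent and the regressors are linearly independent modulo Lebesgue null sets, or $X_t$ converges to an endpoint $r$ of $E$ for which
\[
\int_{x_0}^r\frac{(F(x)u)^2}{\sigma(x)^4}\,\frac{\sfs(r)-\sfs(x)}{\sfs'(x)}\,dx=\infty\qquad\text{for every }u\ne0.
\]
\end{enumerate}
On this event the maximum likelihood estimator satisfies
\[
|\hat\theta_t-\theta_0|^2=O\Big(\frac{\log\log\lmin(I_t)}{\lmin(I_t)}\Big).
\]
\end{thm}

For a single fixed $u$, the integral in (c) is the known test for divergence of an additive functional \cite{MU}. The main assertion is that (b) implies (a).

\begin{rmk}
Let $V=\sigma=1$ on $\R$, so that $e^{X}$ is an exponentially growing population. Condition (c) then says that no nontrivial combination of the regressors lies in $L^2(x_0,\infty)$. This holds for the polynomial density dependence $F(x)=(1,e^x,\dots,e^{(p-1)x})$. For $p\ge2$ the Lai--Wei condition fails in this model, because $\lmin(I_t)\le t$ while $\log\lambda_{\max}(I_t)$ grows linearly.
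\end{rmk}

\subsection{Proofs of Theorems \ref{thm:main} \& \ref{thm:test}}
We can write $\sfs(X_t)=Y_{q(t)}$, where $Y$ is a Brownian motion and $q(t)=\int_0^t(\sfs'\sigma)^2(X_s)\,ds$. As $t\uparrow\zeta$, the clock $q(t)$ increases to the exit time of $Y$ from $\sfs(E)$ \cite[Section 5.5]{KS}. Put
\[
f=\frac{F^\top}{\sigma^2\sfs'}\circ\sfs^{-1}.
\]
The score and information of $X$ at time $t$ are then those of Section \ref{sec:LR} at time $q(t)$. The function $f$ is locally bounded on $\sfs(E)$. Restricting it to compact subintervals and using monotone convergence, we see that Theorem \ref{thm:max} holds for $X$ on $[0,\zeta)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $k\ge1$, apply Theorem \ref{thm:max} with $\lambda=2^kj_0$ and error probability $\eta/(2k^2)$. At time $t$, use the $k$ for which $2^{k-1}j_0\le j_t<2^kj_0$. With probability at least $1-\eta$, this gives
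\begin{equation}
\label{eq:LIL}
\Delta_t^2/j_t\le Cp^{14}\big(\LL(j_t/j_0)+\log(1/\eta)\big)\qquad\text{for all }t<\zeta.
\end{equation}
We have $j_t=s_t(v)^{-2}$ and $|A_0(m_0-\theta_0)|_{A_t^{-1}}\le b_0$, so (i) follows from \eqref{eq:post}.

For (ii), let $\Delta^{(k)}$ and $j^{(k)}$ belong to the model with the first $k$ regressors, with $v$ the $k$th coordinate vector. Iterating \eqref{eq:id} gives $|S_t|^2_{A_t^{-1}}=\sum_k(\Delta_t^{(k)})^2/j_t^{(k)}$. Moreover $\det A_t=\prod_kj_t^{(k)}$, so $j^{(k)}_t/j^{(k)}_0\le\det A_t/\det A_0$. Apply \eqref{eq:LIL} to each term, with $\eta/p$ in place of $\eta$.

For (iii), apply (i) to each coordinate vector $v$, again with $\eta/p$. We have $s_0(v)\le\rho_0$ and $s_t(v)\le\rho_t$, and the function $r^2\LL(\rho_0/r)$ is increasing on $(0,\rho_0]$. Therefore $|m_t-\theta_0|\le\epsilon(\rho_t)/2$, if the constant in $\epsilon$ is large enough. By Gaussian concentration, $\pi_t$ gives mass at least $1-\eta$ to the ball about $m_t$ of radius $\rho_t(\sqrt p+\sqrt{2\log(1/\eta)})\le\epsilon(\rho_t)/2$.
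\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let $A_0$ be the identity. By \eqref{eq:LIL} for the coordinate vectors, as in the preceding proof, $|A_t^{-1}S_t|^2=O(\rho_t^2\LL(1/\rho_t))$ almost surely. Once $\lmin(I_t)\ge1$, we have $|\hat\theta_t-\theta_0|=|I_t^{-1}S_t|\le2|A_t^{-1}S_t|$. This proves the stated rate on the event (b). On that event $\mathcal N(\hat\theta_t,I_t^{-1})\to\delta_{\theta_0}$. The posterior is this Gaussian law reweighted by the prior density, so (a) follows from our assumption on the prior.

Suppose that (b) fails. By monotonicity and compactness of the sphere, there is a unit vector $u$ with $D=\sup_t|u|^2_{I_t}<\infty$. The arithmetic-geometric mean inequality gives
\[
\mathcal L_t(\theta+3\epsilon u)+\mathcal L_t(\theta-3\epsilon u)\ge2e^{-9\epsilon^2D/2}\mathcal L_t(\theta).
\]
Integrating over $B_\epsilon(\theta_0)$ for a small $\epsilon$ shows that $\sup_t\pi_t(B_\epsilon(\theta_0))<1$. So $\pi_t$ does not converge to $\delta_{\theta_0}$ along any sequence. Hence (a) and (b) are equivalent, and the truth is not lost.

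It remains to compare (b) and (c). In the recurrent case $L_\infty^y=\infty$ for all $y$. So $|u|_{I_t}\to\infty$ exactly when $Fu$ is not almost everywhere zero, and the same compactness argument applies.

Otherwise, by symmetry, consider the event that $X$ converges to the right endpoint $r$, and let $b=\sfs(r)$. The integral in (c) equals $\int_0^b(u\cdot f)^2(b-y)\,dy$. If it is finite for some $u\ne0$, then $\int_0^b(u\cdot f)^2L^y_{T_b}\,dy$ has finite mean by \ref{A1}. On our event the contribution of $y<0$ is finite too, so (b) fails. If it is infinite for all $u\ne0$, then $\lmin(J^+(b'))\to\infty$ as $b'\uparrow b$. For each $b'$ and $N$, Lemma \ref{lem:compare} gives
\[
\pr\Big[\int_0^{b'}ff^\top L^y_{T_{b'}}\,dy\ge N^{-1}J^+(b')\Big]\ge1-4pN^{-1/2}.
\]
The matrix on the left increases with $b'$. Letting $b'\uparrow b$ and then $N\to\infty$ proves (b).
\end{proof}

\subsection{Learning a diffusion that leaves its well}
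Let $V=-U'$ for a $C^1$ potential $U$, and let $\sigma$ be a small constant. Fix a Gaussian prior and a point $x_1>x_0$, and suppose that the barrier $h=\max_{[x_0,x_1]}U-U(x_0)$ is positive. Suppose also that the regressors are continuous, and linearly independent on every interval $[x_0,x_0+\epsilon]$. Distinct monomials are an example. Let $\tau$ be the hitting time of $x_1$. Beyond $x_1$ the potential may have further wells, flatten out, or drive the process to explosion.

\begin{cor}
For each $h'\in(0,h)$ there is $\gamma>0$ such that, for all small $\sigma$ and $\eta=e^{-\gamma/\sigma^2}$,
\[
\pr_{\theta_0}\Big[\pi_t\big(B_{e^{-h'/\sigma^2}}(\theta_0)\big)<1-\eta\text{ for some }t\in[\tau,\zeta)\Big]\le2\eta.
\]
\end{cor}
\begin{proof}
Let $h''=(h+h')/2$. For small $\sigma$,
\[
J^+(\sfs(x_1))=\sigma^{-4}\int_{x_0}^{x_1}F^\top F(x)\int_x^{x_1}e^{2(U(z)-U(x))/\sigma^2}\,dz\,dx\ \ge\ e^{2h''/\sigma^2}\,\mathrm{Id},
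\]
as one sees by keeping $x$ near $x_0$ and $z$ near the top of the barrier. Apply Lemma \ref{lem:compare} with $N=e^{(h''-h')/\sigma^2}$. Outside an event of probability $4pN^{-1/2}$, we have $\rho_\tau^2\le e^{-(h''+h')/\sigma^2}$ whenever $\tau<\zeta$. Now use \eqref{eq:forever} with $\gamma=(h''-h')/3$.
\end{proof}

\section{Losing the truth in higher dimensions}
\label{sec:high}
\subsection{Statement of main result}
One might expect Theorem \ref{thm:test} to extend to higher dimensions when the true process is stable enough. It fails for every non-explosive true process, including a stable Ornstein--Uhlenbeck process.

\begin{thm}
\label{thm:converse}
Let $d\ge2$, and let $V$ and $\sigma$ be such that $\zeta=\infty$ almost surely under $\pr_{\theta_0}$. Fix a Gaussian prior on $\R^2$. There are $U_1,U_2\in C^\infty(\R^d)$ such that the model \eqref{eq:SDE} with $F=(\nabla U_1,\nabla U_2)$ is non-explosive for every $\theta\in\R^2$ and, $\pr_{\theta_0}$-almost surely,
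\[
\lmin(I_t)\to\infty,\qquad\liminf_{t\to\infty}|m_t-\theta_0|=0,\qquad\limsup_{t\to\infty}|m_t-\theta_0|=\infty.
\]
In particular, the posterior loses the truth almost surely.
\end{thm}

The reason for the difference is that the exit point from a ball has a continuous distribution when $d\ge2$. It can therefore record arbitrarily many features of the noise. We let these features determine the least informed direction.

\subsection{Proof of Theorem \ref{thm:converse}}
By an affine change of space, assume that $x_0=0$ and $\sigma=1$. Fix $R\ge2$, and let $T$ be the exit time from $\{|x|<R\}$. Let $\chi$ be smooth, supported in the shell $\{R-1<|x|<R+1\}$, and equal to $1$ near $\{|x|=R\}$. For smooth $\varphi$ write
\[
[\varphi]^2=\int_0^T|\nabla\varphi(X_t)|^2\,dt,\qquad\mathsf S(\varphi)=\int_0^T\nabla\varphi(X_t)\cdot dX_t.
\]
Let $h_\omega$ be harmonic in the ball with boundary values $\cos(\omega x_1)$, extended smoothly to $\R^d$.

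\begin{lemma}
\label{lem:harmonic}
Let $X$ be a Brownian motion, and let $\varphi$ be smooth. As $\omega\to\infty$, each of
\[
[\varphi h_\omega-\varphi(X_T)h_\omega],\qquad\mathsf S(\varphi h_\omega)-\varphi(X_T)h_\omega(X_T),\qquad\int_0^T|\nabla\varphi||\nabla h_\omega|(X_t)\,dt
\]
tends to zero in probability. In the first expression, $\varphi(X_T)$ is treated as a constant.
\end{lemma}
\begin{proof}
Since $d\ge2$, the first coordinate of the exit point has a density, from any starting point in the ball. By the Riemann--Lebesgue lemma, $h_\omega\to0$ in the open ball. These harmonic functions are bounded by $1$, so they and their gradients converge locally uniformly. Also $\mathsf S(h_\omega)=h_\omega(X_T)-h_\omega(0)$, whence $\E[h_\omega]^2\le1$.

We use the fact that a stochastic integral is small in probability when its bracket is. The terms containing $h_\omega\nabla\varphi$ tend to zero by dominated convergence. Let $T'$ be the exit time from the ball of radius $R'<R$. For fixed $R'$, all contributions from $[0,T']$ tend to zero, and so does $h_\omega(X_{T'})$. On $[T',T]$, replace $\varphi$ by $\varphi(X_{T'})$. The squared $L^2(dt)$ norm of the resulting error is at most $[h_\omega]^2$ times the squared oscillation of $\varphi(X)$ on $[T',T]$. As $R'\uparrow R$, this tends to zero in probability, uniformly in $\omega$. The first two limits follow. For the third, the contribution of $[T',T]$ is at most a constant times $(T-T')^{1/2}[h_\omega]$.
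\end{proof}

\begin{lemma}
\label{lem:shell}
There are pairs $(U_1^n,U_2^n)$ of smooth functions supported in the shell, and random vectors $u_n=(1,\alpha_n)$ with $|\alpha_n|\le1$, with the following property. Let $S^n$ and $I^n$ be the score and information of $(\nabla U_1^n,\nabla U_2^n)$ at time $T$. Then, under $\pr_{\theta_0}$, as $n\to\infty$,
\[
|u_n|_{I^n}=O_P(1),\qquad\pr_{\theta_0}[u_n\cdot S^n\ge\sqrt n/4]\to1,\qquad\frac{|S_2^n|}{\sqrt{1+I^n_{22}}}=O_P(\sqrt{\log n}).
\]
\end{lemma}
\begin{proof}
First let $X$ be a Brownian motion. For each $n$ we choose frequencies $\omega_1,\dots,\omega_n$ in turn. Write
\[
g_k=h_{\omega_k},\qquad e_k=g_k(X_T),\qquad\varphi_k=10^k\chi,\qquad\tilde\varphi_k=10^k\chi\sum_{i<k}10^{-i}g_i.
\]
The functions $\varphi_k,\tilde\varphi_k,g_1,\dots,g_{k-1}$ are known before $\omega_k$ is chosen. Take $\omega_k$ so large that, outside an event of probability $n^{-2}$, the three quantities of Lemma \ref{lem:harmonic} have modulus at most $n^{-2}$ for all of these functions. We have $2e_k^2-1=\cos(2\omega_kX_T^1)$, so by the Riemann--Lebesgue lemma we can also require that $|\E(2e_k^2-1)(2e_i^2-1)|\le1/n$ for $i<k$. Then $n^{-1}\sum_ke_k^2\to1/2$ in $L^2$. Define
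\[
U_1^n=-n^{-1/2}\sum_k\tilde\varphi_kg_k,\qquad U_2^n=n^{-1/2}\sum_k\varphi_kg_k,\qquad\alpha_n=\sum_k10^{-k}e_k.
\]
The coefficients
\[
c_k=\alpha_n\varphi_k(X_T)-\tilde\varphi_k(X_T)=\sum_{i\ge k}10^{k-i}e_i
\]
satisfy $|c_k-e_k|\le1/9$. By our choices, outside an event of probability $1/n$,
\begin{align*}
\sqrt n\,u_n\cdot S^n&\ge\sum_kc_ke_k-\frac2n\ge\sum_ke_k^2-\frac n9-\frac2n,\\
\sqrt n\,|u_n|_{I^n}&\le\Big[\sum_kc_kg_k\Big]+\frac2n\le\frac{10}9\Big(1+\sum_k[g_k]^2\Big)^{1/2}+\frac2n.
\end{align*}
So $u_n\cdot S^n\ge\sqrt n/3$ with probability tending to one. Since $\E[g_k]^2\le1$, we also have $|u_n|_{I^n}=O_P(1)$, and in the same way $I^n_{22}=O_P(100^n)$. Now $S_2^n$ is a Brownian motion evaluated at the time $I^n_{22}$. The law of the iterated logarithm gives the third claim.

Finally, under $\pr_{\theta_0}$ the law of the path stopped at $T$ is equivalent to its law under Wiener measure. So these statements in probability remain true. The drift changes $u\cdot S^n$ by at most $|u|_{I^n}(\int_0^T|V(X_t)|^2dt)^{1/2}$, for every $u$, and this does not affect the three claims.
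\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We build $U_1,U_2$ on shells of radii $R_i$, with $R_1=2$ and $R_{i+1}\ge R_i+3$. The law $\pr_{\theta_0}$ does not depend on these functions. Let $T^{(i)}$ be the exit time from the ball of radius $R_i$, which is almost surely finite. The posterior at time $T^{(i)}$ does not depend on later shells.

Suppose that $R_i$ and the first $i-1$ shells are fixed. Since the supports are disjoint, \eqref{eq:post} gives
\[
m_{T^{(i)}}-\theta_0=A^{-1}S,\qquad A=A'+I^n,\qquad S=S'+S^n.
\]
Here $(S^n,I^n)$ come from the functions placed on the $i$th shell, while $S'$ and $A'\ge A_0$ do not depend on $n$.

For odd $i$, use the functions $n\chi x_1$ and $n\chi x_2$. Then $S^n=nS^1$ and $I^n=n^2I^1$. The matrix $I^1$ is almost surely positive definite, because the path spends positive time in the interior of $\{\chi=1\}$. So $\lmin(I^n)\to\infty$ and $A^{-1}S\to0$ as $n\to\infty$. Fix $n$ so that $\lmin(I^n)\ge i$ and $|A^{-1}S|\le1/i$, with probability at least $1-2^{-i}$.

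For even $i$, use Lemma \ref{lem:shell}, and apply \eqref{eq:id} with $v=(1,0)$ and $u=u_n$. We have $j\le|u_n|_A^2=O_P(1)$ and
\[
\Delta\ge u_n\cdot S-|u_n|_A\frac{|S_2|}{\sqrt{A_{22}}}\ge\frac{\sqrt n}4-O_P(\sqrt{\log n}).
\]
The first coordinate of $A^{-1}S$ is $\Delta/j$, which therefore tends to infinity in probability. Fix $n$ so that it exceeds $i$ with probability at least $1-2^{-i}$.

With only the first $i$ shells present, $F$ is bounded. By Girsanov's theorem, the likelihood ratios at time $i$ are then bounded in $L^2(\pr_{\theta_0})$, uniformly over $|\theta-\theta_0|\le i$. The true process does not explode, so we can choose $R_{i+1}$ such that, for all these $\theta$, the radius $R_{i+1}-1$ is reached by time $i$ with probability at most $2^{-i}$. Later shells do not change this probability. Hence the final model is non-explosive for every $\theta$. Since $T^{(i)}\to\infty$, the Borel--Cantelli lemma gives the three limits.
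\end{proof}

\section{Discussion}
For well specified affine models, whether the posterior can lose the truth is decided by the dimension of the state space. In dimension one it cannot, whatever happens after a metastable state is left, and posterior standard deviations are valid error bars at all times up to an iterated logarithm. Metastability can still delay learning, since information about a parameter may only become available after a transition. In dimension two and higher, no stability assumption on the true process alone rules out the loss of the truth, and some condition on the regressors is needed.

Several questions remain. We have not tried to optimize the exponent of $p$, and its best value would matter for sieve priors. The regressors in Theorem \ref{thm:converse} are unbounded, and the failure occurs along a sequence of stopping times, so the theorem makes no claim about consistency in probability. Finally, our proofs use the quadratic form of the likelihood and the continuity of the observed path. They do not cover nonlinear parametrizations or discrete observations.

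\appendix
\section{Some facts on Brownian local time}
\label{sec:app}
We use the notation of Section \ref{sec:LR}.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For $0\le y<b$, the variable $L^y_{T_b}/(b-y)$ is exponential with mean $2$. The symmetric statement holds on the negative half line. This follows from the first Ray--Knight theorem \cite[Chapter XI]{RY}.

\item\label{A2} Let $\tau=\tau_1^0$ and $M=\max_{[0,\tau]}Y$. By the second Ray--Knight theorem \cite[Chapter XI]{RY}, $(L^y_\tau)_{y\ge0}$ is a squared Bessel process of dimension $0$ started at $1$. It is absorbed at $y=M$, and $\pr[M\le m]=e^{-1/(2m)}$. Given $M=m$, it is a squared Bessel bridge of dimension $4$ from $1$ to $0$ \cite[Section 5]{PY}. Equivalently, $(L^{m-r}_\tau)_{0\le r\le m}$ is the squared norm of a Brownian bridge in $\R^4$ from $0$ to a unit vector.

\item\label{A3} The two reflected Brownian motions obtained by gluing together the positive excursions of $Y$, and the negative excursions of $Y$, are independent \cite[Chapter XII]{RY}.

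\item\label{A4} Let $g$ be bounded and Borel with compact support, and let $\sfs(m)=\int_0^m\exp(-2\int_0^yg)\,dy$. With $\tau$ and $M$ as in \ref{A2},
\[
\E\Big[\exp\Big(\int_0^\tau g(Y_t)\,dY_t-\frac12\int_0^\tau g(Y_t)^2\,dt\Big);\ M\le m\Big]=e^{-1/(2\sfs(m))}.
\]
Indeed, by Girsanov's theorem the left side is the probability of $\{M\le m\}$ for the diffusion with drift $g$, which is recurrent. Its image under $\sfs$ is a time changed Brownian motion with the same local time at $0$, because $\sfs'(0)=1$. Now apply \ref{A2}.
\end{enumerate}

\end{document}
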